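\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\qc}[1]{\check{#1}}
\newcommand{\ev}{\vec e_{\text v}}
\newcommand{\T}{^{\text T}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{A One-Revolution Preview Threshold for Saving Rotation in Deterministic Attitude Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rigid body that is allowed some attitude error need not copy the motion of its reference, and trajectories of constant quaternion difference have recently been proposed as a basis for efficient control. We ask how much long-run effort any controller can guarantee to save, relative to exact tracking, if the error angle must never exceed $2\theta<\pi$. No fraction of the mean angular acceleration can be guaranteed. For the total rotation there is a sharp threshold. A deterministic controller that sees the next $2H$ radians of reference rotation can save a fixed fraction on all smooth references if and only if $2H+2\theta>2\pi$, that is, if preview and tolerance together exceed one revolution. We bound the saving explicitly for all $\theta$ and $H$, and construct a controller that meets the bound to leading order. As $\theta\to0$, the optimal fraction is $\frac12\theta^2\max\{0,1-\pi^2/H^2\}+O(\theta^{8/3})$. Without preview, and for references of curvature at most $K$, the best deterministic ratio of body rotation to reference rotation is exactly $\min\{1,\cos\theta+K\sin\theta\}$. The constant difference trajectories of least acceleration have precisely the curvature at which this saving disappears.
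\end{abstract}

\section{Introduction}

Nonlinear attitude controllers such as those in \cite{wen} and \cite{csm} drive the tracking error to zero, so that in the long run the body turns as much as its reference. A different strategy is put forward by Mitikiri in \cite{mitikiri}. That paper studies motions in which the body and the reference keep a constant quaternion difference, and hence a constant error angle, and builds a controller around them. Its simulations show less effort than earlier designs at a similar error, and it asks how the controller should be tuned to trade convergence against cost. Behind this lies a question that does not depend on the design: if an error angle is tolerated, how much effort can a controller be sure to save in return?

In a flat space no distance can be saved in the worst case, because a follower that stays near a point moving uniformly along a line has at least its mean speed. The unit quaternions, however, form a sphere. A body displaced sideways by $\theta$ from a steady spin travels along a circle of latitude, which is shorter by the factor $\cos\theta$. The difficulty is to secure such a gain for every reference.

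Related questions have been studied outside attitude control. The contraction just described underlies the coarse Ricci curvature of \cite{ollivier}, where averaging over a ball of random offsets gives the factor $1-\theta^2/5$ to leading order on the three-sphere. The length of a curve that trails another on a manifold is estimated in \cite{madsen}, and simple pursuit in curved spaces is analyzed in \cite{abg}. Least-energy followers of a scalar Brownian path are studied in \cite{lifshits}. Following a moving convex set with little movement is the subject of \cite{friedman}, where the benchmark is the best follower in hindsight. The value of preview for strongly convex costs in Euclidean space is quantified in \cite{li}, where the regret decays exponentially with the preview length. To the best of our knowledge, neither the attainable saving nor a preview threshold has been determined for attitude tracking.

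In this paper, we bound the worst-case, long-run effort of every deterministic controller that keeps the error angle at most $2\theta<\pi$. We first show that no saving in angular acceleration can be guaranteed, and then turn to the total rotation. Let $\rho(\theta,H)$ be the best ratio of body rotation to reference rotation that can be guaranteed on all smooth references with $2H$ radians of preview. The main contributions are the threshold
\begin{align*}
\rho(\theta,H)<1\iff H+\theta>\pi,
\end{align*}
an explicit lower bound on $\rho$, and a controller that matches the bound to second order in $\theta$. For references of bounded curvature and no preview we find the exact optimum. Whenever it is less than one, it is attained by a scalar multiple of the constant difference velocity of \cite{mitikiri}. These results concern sustained effort, and do not contradict the transient comparisons in \cite{mitikiri}.

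\section{Notation and Terminology}\label{sec:notation}

We keep the notation of \cite{mitikiri}. Quaternions carry a check accent, and scalars and 3-vectors are regarded as quaternions when necessary. The reference attitude $\qc p$, the body attitude $\qc q$, and the error $\qc e=e_0+\ev$ are points of the unit sphere $S^3$, with
\begin{align}
\dot{\qc p}=\qc p\otimes\vec v,\quad
\dot{\qc q}=\qc q\otimes\vec w,\quad
\qc e=\qc p^{-1}\otimes\qc q .
\end{align}
Here $\vec v$ and $\vec w$ are half angular velocities. It follows that $\dot{\qc e}=\qc e\otimes\vec w-\vec v\otimes\qc e$, whose vector part is
\begin{align}
\dot{\vec e}_{\text v}=e_0(\vec w-\vec v)+\ev\times(\vec v+\vec w).\label{eq:edot}
\end{align}
Lengths on $S^3$ are half rotation angles, so one revolution has length $\pi$. We write
\begin{align*}
\ell_p(t)=\int_0^t|\vec v|,\quad \ell_q(t)=\int_0^t|\vec w|,
\end{align*}
and $\beta=\arccos e_0=\dist(\qc p,\qc q)$ for the error half angle. Throughout, $0<\theta<\pi/2$. The body \emph{keeps the tolerance} $\theta$ if $\beta(t)\le\theta$ for all $t\ge0$. Up to the overall sign of $\qc q$, this says exactly that the physical error angle never exceeds $2\theta$.

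A \emph{reference} is a smooth trajectory $\qc p:[0,\infty)\to S^3$ with $\ell_p(t)\to\infty$. A (deterministic) \emph{controller} is any map that assigns to each reference a locally absolutely continuous response $\qc q$ keeping the tolerance. This includes the choice of $\qc q(0)$. The controller has \emph{preview} $H\in[0,\infty]$ if, whenever two references agree on $[0,b]$, their responses agree at every $t$ with
\begin{align}
\ell_p(t)+H<\ell_p(b).\label{eq:preview}
\end{align}
Thus a reference specified only on $[0,b]$ already determines the response at these times. A causal feedback law that keeps the tolerance has preview zero, even if it uses memory, switching, or derivatives of $\vec v$.

The \emph{ratio} of a controller is
\begin{align}
\sup_{\qc p}\ \limsup_{t\to\infty}\ \frac{\ell_q(t)}{\ell_p(t)},
\end{align}
and $\rho(\theta,H)$ is the infimum of the ratio over all controllers with tolerance $\theta$ and preview $H$. Exact tracking gives $\rho\le1$. We define $\rho_K(\theta)$ in the same way, with $H=0$ and with the references restricted by
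\begin{align}
\vec v\ne0,\qquad |\vec v\times\dot{\vec v}|\le K|\vec v|^3 .\label{eq:K}
\end{align}
This bounds the curvature of $\qc p$ in $S^3$, which is the angle through which its spin axis turns per unit length.

We will often work in a frame that is parallel along $\qc p$. Define the rotation matrix $C$ and the vector $\vec V$ by
\begin{align}
\dot C=-[\vec v\times]C,\quad C(0)=1_{3\times3},\quad \vec V=C\T\vec v .\label{eq:frame}
\end{align}
Conversely, $\vec V$ determines $C$ through $\dot C=-C[\vec V\times]$, and then $\vec v=C\vec V$. Given $\qc p(0)$, the restrictions of $\qc p$ and $\vec V$ to $[0,b]$ therefore determine each other. Moreover $|\vec V|=|\vec v|$ and $|\dot{\vec V}|=|\dot{\vec v}|$. This is Cartan's development of a curve \cite{kn}, and we call $\vec V$ the \emph{developed velocity}. For any scalar $c(t)$ and vector $\vec Y(t)$, the quaternion $\qc Q=\qc p\otimes(c+C\vec Y)$ satisfies
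\begin{align*}
\dot{\qc Q}=\qc p\otimes\big[(\dot c-\vec V\T\vec Y)+C(c\vec V+\dot{\vec Y})\big],
\end{align*}
because $\dot C\vec Y$ cancels $\vec v\times C\vec Y$. Hence
\begin{align}
|\dot{\qc Q}|^2=(\dot c-\vec V\T\vec Y)^2+|c\vec V+\dot{\vec Y}|^2 .\label{eq:speed}
\end{align}

\section{Lower Bounds on the Tracking Effort}\label{sec:lower}

In this section, we construct references that force the body to spend effort. The constants in $O(\cdot)$ may depend on $\theta$ and $K$.

\subsection{Angular Acceleration}

The effort plotted in \cite{mitikiri} is $\dot{\vec w}$, so we begin there. Suppose that $\vec w$ is locally absolutely continuous. From \eqref{eq:edot},
\begin{align}
\frac{d}{dt}\,\ev\T(\vec v+\vec w)=e_0(|\vec w|^2-|\vec v|^2)+\ev\T(\dot{\vec v}+\dot{\vec w}).\label{eq:virial}
\end{align}
Let the reference spin about a fixed axis at a smooth periodic rate $|\vec v|=a(t)$. The rate is held alternately at $1$ and at $2$ for a long time $T$. Successive holds are joined by ramps of duration $T^2$, on which $|\dot a|\le(1+1/T)/T^2$.

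On the $k$th hold, let $D_k$ be the integral of $|\dot{\vec w}|$, let $\delta_k$ be the minimum of $\big||\vec w|-a\big|$, and let $M_k\ge1$ be the minimum of $|\vec w|+a$. The maximum of $|\vec w|+a$ is then at most $M_k+D_k$. If $\delta_k>0$, the sign of $|\vec w|-a$ is constant on the hold, and integrating \eqref{eq:virial} gives
\begin{align*}
T\delta_kM_k\cos\theta\le2(M_k+D_k)+D_k .
\end{align*}
In every case, $\delta_k\le(2+3D_k)/(T\cos\theta)$.

Between the instants at which $\delta_k$ and $\delta_{k+1}$ are attained, $|\vec w|$ changes by at least $1-\delta_k-\delta_{k+1}$. The integral $E_N$ of $|\dot{\vec w}|$ up to the end of the $N$th hold therefore obeys
\begin{align*}
E_N\ge N-1-\frac{4N+6E_N}{T\cos\theta}.
\end{align*}
So $\liminf E_N/N\ge1-O(1/T)$. A hold and a ramp together last $T+T^2$, and taking $T$ large proves the following.

\begin{theorem}\label{thm:acc}
For every $\theta<\pi/2$ and $\epsilon\in(0,1)$ there is a reference such that every body motion that keeps the tolerance $\theta$, with $\vec w$ locally absolutely continuous, satisfies
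\begin{align*}
\liminf_{t\to\infty}\frac1t\int_0^t|\dot{\vec w}|\ \ge\ (1-\epsilon)\sup_t|\dot{\vec v}|>0 .
\end{align*}
\end{theorem}

The mean acceleration of the body is compared here with the peak acceleration of the reference. No saving can thus be guaranteed in the mean, root mean square, or peak acceleration, even with unlimited preview. We consider the total rotation from now on.

\subsection{References of Bounded Curvature}

Let $|\vec v|=1$, and put
\begin{align*}
x=\ev\T\vec v,\quad \vec y=\ev\times\vec v,\quad \vec f=e_0\vec v-\vec y .
\end{align*}
The vector $\vec f$ is the constant difference velocity of \cite[Eq.~(16)]{mitikiri}. It satisfies
\begin{align*}
\cos^2\theta\le|\vec f|^2=e_0^2+|\vec y|^2=1-x^2 .
\end{align*}
We may therefore write $e_0=|\vec f|\cos\gamma$ and $|\vec y|=|\vec f|\sin\gamma$ with $0\le\gamma\le\theta$. Equation \eqref{eq:edot} gives $\dot x=\vec w\T\vec f-e_0+\ev\T\dot{\vec v}$. Dividing by $|\vec f|$,
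\begin{align}
|\vec w|\ \ge\ \frac{d}{dt}\arcsin x+\cos\gamma-\frac{\ev\T\dot{\vec v}}{|\vec f|}.\label{eq:calib}
\end{align}
For a steady spin this yields $\ell_q(t)\ge t\cos\theta-2\theta$, whatever the preview. Hence
\begin{align}
\rho(\theta,\infty)\ge\cos\theta .\label{eq:cos}
\end{align}

Now fix a controller without preview for the references \eqref{eq:K}. We make the reference bend away from the body. Let $t_j=j\epsilon$ with $\epsilon$ small, and keep $\vec v$ constant on $[0,t_1]$. For $j\ge1$, the reference on $[0,t_j]$ determines $\qc q(t_j)$, by \eqref{eq:preview} and continuity. Choose a unit vector $\hat a_j$ with $\hat a_j\T\vec y(t_j)=|\vec y(t_j)|$, and set
\begin{align*}
\dot{\vec v}=K\chi_j(t)\,\hat a_j\times\vec v\quad\text{on }[t_j,t_{j+1}].
\end{align*}
Here $\chi_j$ is smooth, takes values in $[0,1]$, has compact support in $(t_j,t_{j+1})$, and has integral at least $\epsilon-\epsilon^2$. The resulting reference is smooth, has unit speed, and satisfies \eqref{eq:K}.

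Let $\Delta_j=\ell_q(t_{j+1})-\ell_q(t_j)$. Since $|\dot{\vec y}|\le|\vec w|+1+K$, the vector $\vec y$ moves by at most $\eta_j=\Delta_j+(1+K)\epsilon$ during this interval. Consequently
\begin{align*}
-\ev\T\dot{\vec v}=K\chi_j\,\hat a_j\T\vec y\ \ge\ K\chi_j|\vec y|-2K\eta_j .
\end{align*}
The function $\cos\gamma+K\sin\gamma$ is concave on $[0,\theta]$, so it is at least $\kappa=\min\{1,\cos\theta+K\sin\theta\}$ there. Integrating \eqref{eq:calib}, we obtain
\begin{align*}
\Delta_j\ge\big[\arcsin x\big]_{t_j}^{t_{j+1}}+\kappa\epsilon-K\epsilon^2-\frac{2K\epsilon\eta_j}{\cos\theta}.
\end{align*}
The first term telescopes when we sum over $j$, leaving
\begin{align*}
(1+O(\epsilon))\,\ell_q(t_N)\ge(\kappa-O(\epsilon))\,t_N-O(1).
\end{align*}
Letting $N\to\infty$ and then $\epsilon\to0$,
\begin{align}
\rho_K(\theta)\ge\min\{1,\cos\theta+K\sin\theta\}.\label{eq:Klower}
\end{align}

\subsection{General References and Finite Preview}

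Against a controller with preview, the reference has to be fixed in advance and cannot react to the current error. We still build it from the controller's own output, as is usual for lower bounds on online algorithms \cite{borodin}. The idea is to let the reference \emph{replay the past motion of the body with the sign of the quaternion reversed}. A replay is no longer than the original, so the body saves nothing. And since $-\qc q$ is at distance at least $\pi-\theta$ from $\qc p$, the replay is always written at least that far ahead. To handle longer previews, we run the replay on a slowed copy of the motion.

Fix a controller with tolerance $\theta$ and preview $H<\infty$. Choose $0<\mu\le1$ and $\epsilon>0$ such that
\begin{align}
H+\theta+\epsilon<\pi/\mu .\label{eq:mu}
\end{align}

\emph{The slowed copy.} Let $\qc p$ be a reference of unit speed with developed velocity $\vec V$. Let $\qc p_\mu$ be the trajectory with the same initial point and with developed velocity $\mu\vec V$, and let $C_\mu$ be its frame \eqref{eq:frame}. Any smooth trajectory of speed $\mu$ arises in this way, and its restriction to $[0,b]$ determines that of $\qc p$. Write the response to $\qc p$, and define its copy, as
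\begin{align*}
\qc q&=\qc p\otimes(\cos\beta+\sin\beta\;C\hat n),\\
\qc q_\mu&=\qc p_\mu\otimes(\cos\mu\beta+\sin\mu\beta\;C_\mu\hat n),
\end{align*}
where $|\hat n|=1$. The vector $\vec z=\beta\hat n=C\T\log\qc e$ is locally absolutely continuous, and so is $\qc q_\mu=\qc p_\mu\otimes\exp(\mu C_\mu\vec z)$. Clearly
\begin{align}
\dist(\qc p_\mu,\qc q_\mu)\le\mu\theta .\label{eq:mutol}
\end{align}

Where $\beta>0$, let $\vec V_\perp$ be the part of $\vec V$ orthogonal to $\hat n$, and put
\begin{align*}
r=\dot\beta+\hat n\T\vec V,\qquad \vec g=\cos\beta\,\vec V_\perp+\sin\beta\,\dot{\hat n}.
\end{align*}
Applying \eqref{eq:speed} to both trajectories gives
\begin{align*}
|\dot{\qc q}|^2&=r^2+|\vec g|^2,\\
|\dot{\qc q}_\mu|^2/\mu^2&=r^2+\big|\cos\mu\beta\,\vec V_\perp+\mu^{-1}\sin\mu\beta\,\dot{\hat n}\big|^2\\
&=r^2+|A(\beta)\vec g+B(\beta)\vec V_\perp|^2,
\end{align*}
where
\begin{align}
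A(\beta)=\frac{\sin\mu\beta}{\mu\sin\beta},\quad B(\beta)=\cos\mu\beta-A(\beta)\cos\beta .\label{eq:AB}
\end{align}
Both functions are nondecreasing, with $A\ge1$ and $B\ge0$ (Appendix~A). The triangle inequality now yields
\begin{align}
|\dot{\qc q}_\mu|/\mu\ \le\ A(\theta)|\vec w|+B(\theta).\label{eq:compare}
\end{align}
Where $\beta=0$ we have $|\dot{\qc q}_\mu|/\mu=|\vec V+\dot{\vec z}|=|\vec w|$. So \eqref{eq:compare} holds almost everywhere.

\emph{The replay.} We construct $\qc p_\mu$ piece by piece at speed $\mu$. To \emph{steer} it to a point means to extend it smoothly to that point, adding a length that exceeds the distance to the point by at most $\epsilon^2$. This can be done with a curvature bound that depends only on $\epsilon$ (Appendix~B).

Let $t_j=j\epsilon$. Begin with a steady spin on $[0,H+1]$. This determines $\qc q_\mu(0)$. Steer $\qc p_\mu$ to $-\qc q_\mu(0)$, and call the arrival time $b_0$. Suppose inductively that $\qc p_\mu$ has been defined on $[0,b_j]$, with
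\begin{align}
b_j>t_j+H,\qquad \qc p_\mu(b_j)=-\qc q_\mu(t_j).\label{eq:induct}
\end{align}
By \eqref{eq:mutol},
\begin{align*}
\mu(b_j-t_j)\ge\dist\big(\qc p_\mu(t_j),-\qc q_\mu(t_j)\big)\ge\pi-\mu\theta .
\end{align*}
Together with \eqref{eq:mu}, this gives $b_j>t_{j+1}+H$. The part of the reference already built therefore determines $\qc q_\mu(t_{j+1})$. Steer $\qc p_\mu$ to $-\qc q_\mu(t_{j+1})$, and call the arrival time $b_{j+1}\ge b_j$. Then \eqref{eq:induct} holds for $j+1$.

Since $b_j\to\infty$, we obtain a smooth reference $\qc p$ on $[0,\infty)$, with unit speed and bounded acceleration. By \eqref{eq:preview}, the response to it is the one used in the construction. Reversing the sign of a quaternion preserves distances, so
\begin{align*}
\mu(b_{j+1}-b_j)\le\int_{t_j}^{t_{j+1}}|\dot{\qc q}_\mu|+\epsilon^2 .
\end{align*}
Summing over $j<N$, and using $b_N\ge t_N$ and \eqref{eq:compare},
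\begin{align*}
t_N-b_0\le A(\theta)\,\ell_q(t_N)+\big(B(\theta)+\epsilon/\mu\big)t_N .
\end{align*}
Let $N\to\infty$ and then $\epsilon\to0$. The ratio of the controller is at least
\begin{align*}
\frac{1-B(\theta)}{A(\theta)}=\cos\theta+\mu\tan\frac{\mu\theta}{2}\,\sin\theta .
\end{align*}
Finally, let $\mu$ increase to $\min\{1,\pi/(H+\theta)\}$. With \eqref{eq:cos} for the case $H=\infty$, we have proved the main lower bound.

\begin{theorem}\label{thm:lower}
For $0<\theta<\pi/2$ and $0\le H\le\infty$, let $\mu=\min\{1,\pi/(H+\theta)\}$. Then
\begin{align}
\rho(\theta,H)\ \ge\ \cos\theta+\mu\tan\frac{\mu\theta}{2}\,\sin\theta .\label{eq:lower}
\end{align}
In particular, $\rho(\theta,H)=1$ when $H+\theta\le\pi$. The bound remains true if only references of unit speed and bounded acceleration are admitted, with no common bound on the acceleration.
\end{theorem}

No tuning of a causal deterministic law, such as the choice of the weight $u$ in \cite[Eq.~(50)]{mitikiri}, can therefore both keep the tolerance and save a fixed fraction of the rotation on all references.

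\section{Attitude Control Design}\label{sec:design}

\subsection{Feedforward Control without Preview}\label{sec:bishop}

For references satisfying \eqref{eq:K}, we hold $e_0=\cos\theta$ and carry the error axis along as a relatively parallel normal field in the sense of Bishop \cite{bishop}:
\begin{align}
\dot{\vec e}_{\text v}=\ev\times\vec v-\frac{\ev\T\dot{\vec v}}{|\vec v|^2}\,\vec v .\label{eq:bishop}
\end{align}
Start with $\ev\T\vec v=0$ and $|\ev|=\sin\theta$. Equation \eqref{eq:bishop} preserves the first condition, and hence also the second. Differentiating $\qc q=\qc p\otimes\qc e$ gives $\dot{\qc q}=\lambda\dot{\qc p}$, or equivalently
\begin{align}
\vec w=\lambda\,(e_0\vec v-\ev\times\vec v),\qquad
\lambda=e_0-\frac{\ev\T\dot{\vec v}}{|\vec v|^2}.\label{eq:lambda}
\end{align}
Only the part of $\dot{\vec v}$ orthogonal to $\vec v$ enters $\lambda$, so \eqref{eq:K} implies $|\lambda-\cos\theta|\le K\sin\theta$. Hence $|\vec w|\le(\cos\theta+K\sin\theta)|\vec v|$ at every instant. The better of this law and exact tracking matches \eqref{eq:Klower}.

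\begin{theorem}\label{thm:K}
For $0<\theta<\pi/2$ and $K\ge0$,
\begin{align*}
\rho_K(\theta)=\min\{1,\cos\theta+K\sin\theta\}.
\end{align*}
A deterministic controller without preview can thus guarantee a saving on the references \eqref{eq:K} if and only if $K<\tan(\theta/2)$.
\end{theorem}

The constant difference motions of \cite{mitikiri} are the case $\lambda=1$ of \eqref{eq:lambda}. Those of least acceleration \cite[Eq.~(21)]{mitikiri} have curvature $|\ev|/(1+e_0)=\tan(\theta/2)$, which is exactly the critical value in Theorem~\ref{thm:K}.

\subsection{Control of General References with Preview}

We now parameterize the reference by its length $s=\ell_p(t)$, and denote derivatives in $s$ by primes. The formulas of Section~\ref{sec:notation} apply with $|\vec V|=1$ almost everywhere. Fix a window length $h$ with $\pi\le h\le1/\theta$. From here on, the constants in $O(\cdot)$ are absolute.

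The design displaces the body sideways in half sine waves of length $h$. This is the variation used in the Bonnet--Myers theorem to shorten a long geodesic \cite{docarmo}. We overlap two such waves in perpendicular directions, so that nearly the whole tolerance is in use at all times. We also add a small lag, which compensates for references that are far from a steady spin.

Let $\vec m$ be a running average of the developed velocity,
\begin{align*}
h\vec m'=\vec d,\qquad \vec d=\vec V-\vec m,\qquad \vec m(0)=0,
\end{align*}
so that $|\vec m|\le1$ and $|\vec d|\le2$. For $j\ge-1$, let $s_j=jh/2$ and $I_j=[s_j,s_j+h]$. Let $\phi_j(s)=\sin(\pi(s-s_j)/h)$ on $I_j$, and $\phi_j=0$ elsewhere.

Fix a unit vector $\hat n_{-1}$. For $j\ge0$, choose by a fixed rule a line through the origin that is orthogonal to the line of $\hat n_{j-1}$ and to $\vec m(s_j)$. This is possible in three dimensions. Let $\hat n_j$ be a unit vector on that line, with its sign chosen so that
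\begin{align}
\hat n_j\T\int_{I_j}\phi_j'\,\vec V\,ds\ \le\ 0 .\label{eq:sign}
\end{align}
This sign is the only use made of the future, and it requires preview $h$. Put $\hat n=\sum_j\phi_j\hat n_j$. On $[s_j,s_{j+1}]$ we have $\hat n=\hat n_j\sin\psi+\hat n_{j-1}\cos\psi$, with $\psi=\pi(s-s_j)/h$. Thus $|\hat n|=1$ and $|\hat n'|=\pi/h$.

Let $\tau>0$ solve $\tau+4h\tau^2=\theta$. The response is defined by
\begin{align}
\vec Y=\tau\hat n-4h\tau^2\vec m,\quad
\qc Q=\qc p\otimes(1+C\vec Y),\quad
\qc q=\frac{\qc Q}{|\qc Q|}.\label{eq:ctrl}
\end{align}
It keeps the tolerance, because $\beta=\arctan|\vec Y|\le\theta$.

We have $\vec Y'=\tau\hat n'-4\tau^2\vec d$ and $h\tau\le1$. Equation \eqref{eq:speed} therefore gives
\begin{align}
|\qc Q'|^2={}&1+\frac{\pi^2\tau^2}{h^2}+2\tau\vec V\T\hat n'\nonumber\\
&+\tau^2\big[(\vec V\T\hat n)^2-8\vec V\T\vec d\,\big]+O(h\tau^3).\label{eq:expand}
\end{align}
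We integrate this over $[0,S]$. At most three windows overlap $[0,S]$ in positive length without being contained in it, so \eqref{eq:sign} implies
\begin{align}
\int_0^S\vec V\T\hat n'\le O(1).\label{eq:linear}
\end{align}

Next consider the bracket in \eqref{eq:expand}. On $I_j$,
\begin{align*}
\vec V\T\hat n_j&=\big(\vec d+\vec m-\vec m(s_j)\big)\T\hat n_j,\\
|\vec m-\vec m(s_j)|^2&\le\Big(\frac1h\int_{I_j}|\vec d|\Big)^2\le\frac1h\int_{I_j}|\vec d|^2 .
\end{align*}
It follows that $\int_{I_j}(\vec V\T\hat n_j)^2\le4\int_{I_j}|\vec d|^2$. On $[s_j,s_{j+1}]$, the Cauchy--Schwarz inequality gives $(\vec V\T\hat n)^2\le(\vec V\T\hat n_j)^2+(\vec V\T\hat n_{j-1})^2$. Almost every point lies in two windows, and so
\begin{align}
\int_0^S(\vec V\T\hat n)^2\le8\int_0^S|\vec d|^2+O(h).\label{eq:loss}
\end{align}
On the other hand, $\vec V\T\vec d=|\vec d|^2+h\vec m\T\vec m'$, whence
\begin{align}
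\int_0^S\vec V\T\vec d=\int_0^S|\vec d|^2+\frac h2|\vec m(S)|^2 .\label{eq:gain}
\end{align}
By \eqref{eq:loss} and \eqref{eq:gain}, the integral of the bracket is bounded above independently of $S$. Therefore
\begin{align*}
\limsup_{S\to\infty}\frac1S\int_0^S|\qc Q'|^2\le1+\frac{\pi^2\tau^2}{h^2}+O(h\tau^3).
\end{align*}

Finally, $|\qc q'|\le|\qc Q'|/|\qc Q|$, where $|\qc Q|^{-2}=1-\tau^2+O(h\tau^3)$ uniformly in $s$. Also $\tau^2=\theta^2+O(h\theta^3)$. Using $|\qc q'|\le(1+|\qc q'|^2)/2$, we arrive at the following result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that, for $\pi\le h\le1/\theta$, the controller \eqref{eq:ctrl} has tolerance $\theta$, preview $h$, and ratio at most
\begin{align}
1-\frac{\theta^2}{2}\Big(1-\frac{\pi^2}{h^2}\Big)+c_0h\theta^3 .\label{eq:upper}
\end{align}
\end{theorem}

The angular velocity of \eqref{eq:ctrl} may jump, but this is not essential. The response is Lipschitz in $s$. We may extend it as a constant for $s<0$, average it in $\mathbb R^4$ over $[s-\epsilon,s]$ with a smooth kernel, and normalize. This needs no further preview, and it increases the error and the ratio by at most $O(\epsilon)$. The new $\vec w(t)$ is $|\vec v(t)|$ times a smooth function of $s$, so it is produced by a locally bounded torque.

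\subsection{The Critical Preview and the Optimal Saving}

Theorem~\ref{thm:upper} needs a preview greater than $\pi$ to give a saving. We can do with less by spending most of the tolerance on a delay. Suppose that $H+\theta>\pi$, and fix a finite $h$ with $\pi<h<H+\theta$. Choose $\theta_1\in(0,\theta)$ so small that $h\theta_1\le1$, that \eqref{eq:upper} is less than one at tolerance $\theta_1$, and that $\sigma=\theta-\theta_1$ satisfies $h-\sigma\le H$. Let $\qc q_1$ be the response \eqref{eq:ctrl} for tolerance $\theta_1$, and set
\begin{align*}
\qc q(s)=\qc q_1(\max\{s-\sigma,0\}).
\end{align*}
The error is at most $\theta_1+\sigma=\theta$, and the ratio is still less than one. The value $\qc q_1(0)$ depends only on $\qc p(0)$. For $s>\sigma$, the value $\qc q(s)$ depends on the reference only up to length $s-\sigma+h\le s+H$. Hence $\rho(\theta,H)<1$.

It remains to compare the two bounds for small $\theta$. Let $G(H)=\min\{1,\pi^2/H^2\}$, a Lipschitz function with $G(0)=1$ and $G(\infty)=0$. In \eqref{eq:lower} we have $\mu^2=G(H+\theta)=G(H)+O(\theta)$, so
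\begin{align*}
\rho(\theta,H)\ge1-\tfrac12\theta^2\big(1-G(H)\big)-O(\theta^3).
\end{align*}
For $H\le\pi$, this is matched by exact tracking. For $H>\pi$ and $\theta\le\pi^{-3}$, use \eqref{eq:upper} with $h=\min\{H,\theta^{-1/3}\}$. Then $\pi^2/h^2\le G(H)+\pi^2\theta^{2/3}$ and $h\theta^3\le\theta^{8/3}$. Together with Theorem~\ref{thm:lower}, this proves our main result.

\begin{theorem}\label{thm:main}
For deterministic controllers, $0<\theta<\pi/2$ and $0\le H\le\infty$,
\begin{align*}
\rho(\theta,H)<1\iff H+\theta>\pi .
\end{align*}
Moreover, as $\theta\to0$, uniformly in $H$,
\begin{align}
\rho(\theta,H)=1-\frac{\theta^2}{2}\max\Big\{0,\,1-\frac{\pi^2}{H^2}\Big\}+O(\theta^{8/3}).\label{eq:main}
\end{align}
\end{theorem}

In the limit of small tolerance, a preview of $N\ge1$ revolutions thus secures the fraction $1-1/N^2$ of the saving that could be guaranteed with full knowledge of the future.

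The restriction to deterministic controllers is necessary. Suppose that the signs of the $\hat n_j$ are chosen by independent fair coins instead of by \eqref{eq:sign}, so that no preview is used. For a reference fixed independently of the coins, the left sides of \eqref{eq:sign} are independent, have mean zero, and are bounded by $2$ in magnitude. By the strong law of large numbers, \eqref{eq:linear} holds almost surely with $o(S)$ in place of $O(1)$. The rest of the derivation is unchanged. With $h=\theta^{-1/3}$, we get $\limsup\ell_q/\ell_p\le1-\theta^2/2+O(\theta^{8/3})$ almost surely. The steady spin bound behind \eqref{eq:cos} shows that the coefficient $1/2$ is the best possible.

\section{Illustration using Closed-Form Values}

In this section, we evaluate the formulas at the nominal error $e_0=\cos0.4$ considered in \cite{mitikiri}, which corresponds to an error angle of about $46^\circ$. No simulation is involved. By Theorem~\ref{thm:main}, the critical preview is about $314^\circ$ of reference rotation. The lower bound \eqref{eq:lower} takes the following values, to three decimals.

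\begin{center}
\begin{tabular}{c|ccccc}
$H/\pi$ & $\le0.872$ & $1$ & $2$ & $4$ & $\infty$\\ \hline
bound & $1$ & $0.983$ & $0.938$ & $0.926$ & $0.921$
\end{tabular}
\end{center}

Even at this large tolerance, no controller can guarantee a saving of $8\%$. Without preview, Theorem~\ref{thm:K} puts the critical curvature at $\tan0.2\approx0.203$, and gives the optimal ratio $0.960$ at $K=0.1$.

More can be saved on special families of references. On a constant difference motion with $\vec v\ne0$, the vector $\ev$ solves \eqref{eq:bishop} with $\lambda=1$. That equation is linear, so $-\ev$ is also a solution, and for it \eqref{eq:lambda} gives $\lambda=2\cos\theta-1\approx0.842$. On the nominal references of \cite{mitikiri}, reversing the error axis therefore lowers the body rate by about $16\%$ at the same error angle.

\section{Conclusion}

We have determined when a tolerance on the attitude error can be turned into a guaranteed long-run saving. For angular acceleration it never can. For total rotation, a deterministic controller can do so on all smooth references exactly when its preview and its tolerance together exceed one revolution. The optimal ratio was found exactly for references of bounded curvature without preview, and to second order in the tolerance for general references with any preview. We have not found the exact value of $\rho(\theta,H)$ above the threshold, and in particular we do not know whether $\rho(\theta,\infty)=\cos\theta$ for small $\theta$. The corresponding threshold when rotation is weighted by a nonspherical inertia is also left open.

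\begin{thebibliography}{99}

\bibitem{wen} J.~T.-Y. Wen and K.~Kreutz-Delgado. The attitude control problem. \emph{IEEE Transactions on Automatic Control}, 36(10), 1991.

\bibitem{csm} N.~A. Chaturvedi, A.~K. Sanyal, and N.~H. McClamroch. Rigid-body attitude control. \emph{IEEE Control Systems Magazine}, 31(3), 2011.

\bibitem{mitikiri} Y.~B. Mitikiri. Globally stable attitude control along neutrally stable trajectories. arXiv:2504.03222.

\bibitem{ollivier} Y.~Ollivier. Ricci curvature of Markov chains on metric spaces. \emph{Journal of Functional Analysis}, 256, 2009. arXiv:math/0701886, Proposition~6 and Example~7.

\bibitem{madsen} J.~J. Madsen and S.~Markvorsen. Tractors and tractrices in Riemannian manifolds. arXiv:1707.09532.

\bibitem{abg} S.~Alexander, R.~Bishop, and R.~Ghrist. Total curvature and simple pursuit on domains of curvature bounded above. arXiv:0909.4113.

\bibitem{lifshits} M.~Lifshits and E.~Setterqvist. Energy of taut strings accompanying Wiener process. \emph{Stochastic Processes and their Applications}, 125, 2015.

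\bibitem{friedman} J.~Friedman and N.~Linial. On convex body chasing. \emph{Discrete and Computational Geometry}, 9, 1993.

\bibitem{li} Y.~Li, G.~Qu, and N.~Li. Online optimization with predictions and switching costs: fast algorithms and the fundamental limit. arXiv:1801.07780.

\bibitem{kn} S.~Kobayashi and K.~Nomizu. \emph{Foundations of Differential Geometry}, volume~I. Interscience, 1963.

\bibitem{borodin} A.~Borodin and R.~El-Yaniv. \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.

\bibitem{bishop} R.~L. Bishop. There is more than one way to frame a curve. \emph{American Mathematical Monthly}, 82(3), 1975.

\bibitem{docarmo} M.~P. do~Carmo. \emph{Riemannian Geometry}. Birkh\"auser, 1992.

\end{thebibliography}

\appendix

\subsection{Monotonicity of the Comparison Coefficients}

Let $0<\mu\le1$ and $0<\beta<\pi/2$. With $A$ and $B$ as in \eqref{eq:AB}, define
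\begin{align*}
W(\beta)=B(\beta)\sin\beta=\cos\mu\beta\sin\beta-\mu^{-1}\sin\mu\beta\cos\beta .
\end{align*}
Then $W(0)=0$, and
\begin{align*}
\frac{dW}{d\beta}=(\mu^{-1}-\mu)\sin\mu\beta\,\sin\beta
\end{align*}
is nonnegative and nondecreasing. So $W$ is nonnegative and convex, and $W/\beta$ is nondecreasing. The same is true of $\beta/\sin\beta$, and hence of the nonnegative product $B=(W/\beta)(\beta/\sin\beta)$. Finally, $dA/d\beta=W/\sin^2\beta\ge0$, and $A\to1$ as $\beta\to0$.

\subsection{Smooth Steering}

Suppose that a smooth curve of constant speed on $S^3$ ends with a great circle arc at $\qc x$, and that it is to be extended to $\qc y$. First append a smooth loop of length less than $\epsilon^2$ that leaves $\qc x$ in the current direction and returns to $\qc x$ in the direction of a shortest arc to $\qc y$. If $\qc y=\qc x$, any direction will do. Take the loop to be a great circle arc near both of its ends. Such a loop is obtained by drawing a regular closed arc with straight ends in normal coordinates at $\qc x$, and shrinking it. Then append the shortest arc to $\qc y$, and traverse both pieces at the given speed.

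The extension is smooth, ends with a great circle arc, and adds a length of at most $\dist(\qc x,\qc y)+\epsilon^2$. Up to an isometry of $S^3$, the required loop depends only on the angle in $[0,\pi]$ between the two directions. Small deformations of one loop serve all nearby angles. By compactness, the loops can be chosen with a curvature bound that depends only on $\epsilon$.

\end{document}
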